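\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assume}{Assumption}

\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\1{\mathbf 1}
\def\e{\epsilon}
\def\a{\alpha}
\def\pa{\partial}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\cS{\mathcal S}
\def\cT{\mathcal T}

\title{The exact growth of regret against a limited adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with expert advice when the adversary may overwrite the gain of only one expert per round. Bayraktar, Ekren and Zhang found the leading term of the minimax regret for strictly monotone final conditions, and obtained bounds for the usual regret against the best expert. We prove that the scaled value function has a limit without strict monotonicity, and we identify this limit through a finite system of obstacle problems. For nondeterministic experts that can be balanced, the limit gives the usual regret up to an additive constant, and this order of error is optimal. For such experts we also determine exactly when the earlier lower bound is attained.
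\end{abstract}

\section{Introduction}

In prediction with expert advice, a forecaster repeatedly follows one of $N$ experts and is compared after $M$ rounds with the best of them; see \citet{CL}. When an adversary assigns the gains, the minimax regret is the value of a zero-sum game. \citet{DK} showed that this value, scaled by $\sqrt M$, converges to the solution of a nonlinear parabolic equation. The equation has since been solved for four experts \citep{BEZ4} and for five \citep{CD5}. These results rest on a reduction that goes back to \citet{GPS}: the adversary may restrict himself to \emph{balanced} strategies, under which all experts have the same expected gain.

\citet{BEZ} introduced a game in which this reduction fails. Expert $i$ is correct with probability $\mu^i$, and in each round the adversary overwrites the gain of one expert. Assuming that balanced strategies exist, they proved that the solution $U$ of the equation generated by these strategies is a lower bound for the scaled regret. They proved convergence to $U$ when the final condition is strictly monotone, which excludes the usual choice $\Phi_{\max}(x)=\max_ix^i$. For $\Phi_{\max}$ they obtained an equation with a discontinuous Hamiltonian, and an example with deterministic experts in which the lower bound is strict. To our knowledge, even the existence of the limit has remained open.

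Our first result, Theorem~\ref{thm:limit}, identifies the limit for all $N$, all $\mu\in[0,1]^N$ and all final conditions allowed in \citet{BEZ}, whether or not balanced strategies exist. An expert whose expected gain is not maximal falls behind at linear speed, so that on the diffusive scale he leaves the game for good. By giving up such an expert, the adversary frees corruption that he can spend on the others. The limit $u$ therefore solves a system of obstacle problems indexed by the set of remaining experts.

Our second result, Theorem~\ref{thm:sharp}, replaces the error $o(\sqrt M)$ by a constant. If $\mu\in(0,1)^N$ and balanced strategies exist, then the value function for $\Phi_{\max}$ satisfies
\[
|V^M(m,x)-u(M-m,x)|\le C\qquad\text{for all }M,\ m\text{ and }x.
\]
The same holds for every convex final condition that is piecewise linear or strictly monotone. Example~\ref{ex:sharp} shows that the error need not tend to zero. Without balanced strategies, Theorem~\ref{thm:empty} gives the usual regret up to $O(\sqrt{\log M})$. In the same normalization, the explicit potentials of \citet{KKW} for the unrestricted game have error $O(\log M)$. For the closely related central limit theorem under sublinear expectations with Lipschitz data, \citet{Kr20} obtains $O(M^{1/3})$, and \citet{Song} obtains $O(\log M)$ in the nondegenerate one-dimensional case.

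The proofs start from the mollification argument of \citet{Kr97}. The solution of an obstacle problem need not have bounded third derivatives, so we subtract from the mollified solution a convex function of its Hessian. This creates a favorable term that is quadratic in the third derivatives. Producing such terms is the classical idea of Bernstein's method, and it is used for error estimates in the adjoint method of \citet{Ev} and \citet{CGT}. Here it is built into a monotone smoothing operator, which applies both to the limit and to the discrete value. A separate estimate shows that the adversary gains little by neglecting an expert only for a while.

Finally, Proposition~\ref{prop:criterion} gives an explicit necessary and sufficient condition on $\mu$ for $u=U$. With $N\ge3$ identical nondeterministic experts, the lower bound of \citet{BEZ} is exact if and only if the experts are correct with probability at least $1/2$.

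Section~\ref{s:pf} describes the game and Section~\ref{s:pde} the limiting system. The main theorems are stated and proved in Section~\ref{s:main}, and Section~\ref{s:special} treats special cases. One technical lemma is proved in the Appendix.

\subsection{Notations}
Let $N\ge2$ and $[N]=\{1,\dots,N\}$. We write $\1_S$ for the indicator vector of $S\subset[N]$, $\1=\1_{[N]}$, $\pa_\xi=\xi\cdot\nabla$, and $\|\cdot\|$ for the supremum norm over $\R^N$. Let $\cT$ be the set of coordinatewise nondecreasing $g:\R^N\to\R$ with $g(x+\lambda\1)=g(x)+\lambda$ for $\lambda\in\R$. Such functions are $1$-Lipschitz for the maximum norm. Those that depend only on $(x^i)_{i\in S}$ form the set $\cT_S$. Positive constants $C$ may change from line to line. Unless stated otherwise, they depend only on $N$, $\mu$ and the final condition.

Let $\rho$ be the probability density on $\R^N$ proportional to $\exp(-\sqrt{1+|y|^2})$. Put $\rho_\e=\e^{-N}\rho(\cdot/\e)$ and $g_\e=\rho_\e*g$, the convolution being in space only. Since $|\nabla^k\rho|\le C_k\rho$, we have the pointwise bound
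\begin{equation}\label{eq:kernel}
|\nabla^kg_\e|\le C_k\e^{-k}|g|_\e .
\end{equation}

\section{Problem Formulation}\label{s:pf}
We recall the game of \citet{BEZ}. In each round the experts draw independent Bernoulli gains with means $\mu^i\in[0,1]$. Independently, the adversary overwrites one gain. He sets that of expert $i$ to $0$ with probability $a^i$ and to $1$ with probability $b^i$, so his control $\a=(a^i,b^i)_{i\le N}$ ranges over the probability simplex $\cA\subset\R^{2N}$. The resulting gain vector $\Delta G\in\{0,1\}^N$ has means
\[
\nu^i(\a)=\mu^i-a^i\mu^i+b^i(1-\mu^i).
\]
The forecaster independently follows an expert $F$ drawn from a law $\phi$ of his choice, and the state moves by $\Delta X=\Delta G-\Delta G^F\1$. The value function is given by $V^M(M,\cdot)=\Phi$ and
\[
V^M(m,x)=\min_\phi\max_\a\E^{\phi,\a}\left[V^M(m+1,x+\Delta X)\right].
\]
The following assumption is in force throughout.

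\begin{assume}\label{as:1}
$\Phi\in\cT$, and $\Phi(\lambda x)=\lambda\Phi(x)$ for $\lambda>0$.
\end{assume}

These are conditions (i) and (ii) of \citet{BEZ}. Their condition (iii), which we do not impose, is \emph{strict monotonicity}: for some $\theta>0$, $\Phi(x+y)\ge\Phi(x)+\frac\theta Ny\cdot\1$ whenever $y\ge0$.

For $\a\in\cA$ and $S\subset[N]$ define
\[
c(\a)=\max_i\nu^i(\a),\qquad d(\a)=c(\a)\1-\nu(\a),\qquad \cA_S=\{\a\in\cA:\ d^i(\a)=0\text{ for }i\in S\}.
\]
The set of balanced strategies is $\cA_B=\cA_{[N]}$. Under the control $\a$ we write $\xi=\Delta G-c(\a)\1$, so that $\E^\a\xi=-d(\a)\le0$. We put $P_\a g(x)=\E^\a g(x+\xi)$.

\begin{lemma}\label{lem:reduction}
There is a finite set $\cE\subset\cA$ such that for all $g\in\cT$,
\[
Tg(x):=\min_\phi\max_\a\E^{\phi,\a}g(x+\Delta X)=\max_{\a\in\cA}P_\a g(x)=\max_{\a\in\cE}P_\a g(x).
\]
\end{lemma}
\begin{proof}
The expectation equals $\E^\a g(x+\Delta G)-\phi\cdot\nu(\a)$, which is affine in each control. By the minimax theorem, $Tg(x)$ is the maximum of $\E^\a g(x+\Delta G)-c(\a)=P_\a g(x)$. This function of $\a$ is affine on each of the polytopes $\cA_{\{i\}}$, which cover $\cA$. Let $\cE$ be the set of their vertices.
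\end{proof}

We fix $\delta>0$ such that $d^i(\a)\in\{0\}\cup[\delta,1]$ for all $\a\in\cE$ and all $i$. The operator $T$ is monotone, is nonexpansive for $\|\cdot\|$, and preserves convexity and each $\cT_S$. We have $V^M(m,\cdot)=v_{M-m}$, where $v_n=T^n\Phi$. Thus $v_n(x)$ is the maximum of $\E\Phi(x+\xi_1+\dots+\xi_n)$ over the feedback strategies of the adversary.

\section{Obstacle problems describing the long-time regime}\label{s:pde}
When only the experts in $S$ remain, the final condition becomes
\[
\Phi_S(x)=\lim_{r\to\infty}\Phi(x-r\1_{S^c}).
\]
The limit is decreasing, and by homogeneity
\begin{equation}\label{eq:face}
|\Phi(x-r\1_{S^c})-r\Phi(-\1_{S^c})|\le|x|.
\end{equation}
Hence $\Phi_S\equiv-\infty$ if $\Phi(-\1_{S^c})<0$. Otherwise $\Phi_S$ is a positively homogeneous element of $\cT_S$. In all cases $\Phi_{S'}\le\Phi_S\le\Phi$ for $S'\subset S$.

We call $S$ \emph{admissible} if $\cA_S\ne\emptyset$ and $\Phi_S$ is finite, and we denote the family of admissible sets by $\cS$. For $\Phi_{\max}$ we have $\Phi_S(x)=\max_{i\in S}x^i$, and every singleton is admissible. For strictly monotone $\Phi$, no set other than $[N]$ can be admissible.

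Let $\Sigma_\a=\E^\a[\xi\xi^\top]$ and
\[
L_\a g=\tfrac12\operatorname{Tr}(\Sigma_\a\nabla^2g),\qquad J_\a g=\E^\a[g(\cdot+\xi)-g-\pa_\xi g]=P_\a g-g+d(\a)\cdot\nabla g .
\]
Let $W$ be an $N$-dimensional Brownian motion with augmented filtration $(\cF_s)$. The variable $\tau$ denotes the time to maturity.

\begin{definition}
A \emph{plan} from $S\in\cS$ consists of an adapted, right-continuous, nonincreasing process of admissible sets $S_s\subset S$ and a progressively measurable control $\a_s\in\cA_{S_s}$. With $Y_s=x+\int_0^s\Sigma_{\a_r}^{1/2}dW_r$, we set
\[
u_S(\tau,x)=\sup_{\text{plans from }S}\E\,\Phi_{S_\tau}(Y_\tau),\qquad u=\max_{S\in\cS}u_S ,
\]
where $\max\emptyset=-\infty$. If $\cA_B\neq\emptyset$, then $u=u_{[N]}$.
\end{definition}

By Brownian scaling, $u_S(\tau,x)=\sup\E\,\Phi_{S_1}(x+\sqrt\tau\int_0^1\Sigma^{1/2}_{\a_r}dW_r)$. It follows that $u_S(\tau,\cdot)\in\cT_S$, that $u_S(0,\cdot)=\Phi_S$, and that
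\begin{equation}\label{eq:scaling}
u_S(\lambda^2\tau,\lambda x)=\lambda u_S(\tau,x),\qquad \|u_S(\tau,\cdot)-u_S(\tau',\cdot)\|\le C|\sqrt\tau-\sqrt{\tau'}| .
\end{equation}

We call $(w_S)_{S\in\cS}$ a \emph{supersolution family} on $[0,\bar\tau]$ if each $w_S$ is continuous with $w_S(\tau,\cdot)\in\cT$, and
\[
w_S(0,\cdot)\ge\Phi_S,\qquad w_S\ge w_{S'}\ \text{ for }S'\subset S,\qquad \pa_\tau w_S\ge L_\a w_S\ \text{ for }\a\in\cA_S ,
\]
the last inequality being understood in the sense of distributions.

\begin{proposition}\label{prop:pde}
$(u_S)_{S\in\cS}$ is the smallest supersolution family on every interval $[0,\bar\tau]$. It is a viscosity solution of
\begin{equation}\label{eq:system}
\min\Big\{\pa_\tau u_S-\max_{\a\in\cA_S}L_\a u_S,\ \ u_S-\max_{S'\in\cS,\,S'\subsetneq S}u_{S'}\Big\}=0,\qquad u_S(0,\cdot)=\Phi_S .
\end{equation}
\end{proposition}
\begin{proof}
Clearly $u_S\ge u_{S'}$ for $S'\subset S$. Play $\a\in\cA_S$ for a time $s$, and continue with a nearly optimal plan. The payoff of every plan is $1$-Lipschitz in the starting point, so this continuation can be chosen constant on the cells of a fine countable partition of $\R^N$. We get $u_S(\tau+s,x)\ge\E u_S(\tau,x+\Sigma_\a^{1/2}W_s)$. Letting $s\downarrow0$ gives $\pa_\tau u_S\ge L_\a u_S$, both for distributions and in the viscosity sense.

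Let $(w_S)$ be any supersolution family. Along every plan,
\begin{equation}\label{eq:supermart}
s\mapsto w_{S_s}(\tau-s,Y_s)\quad\text{is a supermartingale.}
\end{equation}
For smooth $w_S$ this is It\^o's formula, since the at most $N$ jumps of the process are downward. The general case follows by mollification in space and forward in time, and by dominated convergence. In particular $w_S\ge u_S$.

Suppose that the subsolution property fails at $(\tau,x)$. Then there are a smooth $\psi$ with $\psi(\tau,x)=u_S(\tau,x)$, a small closed ball $O$ centered at $(\tau,x)$, and $\eta>0$ with the following properties. In $O$, we have $\pa_\tau\psi\ge L_\a\psi$ for $\a\in\cA_S$ and $\psi\ge u_{S'}+\eta$ for admissible $S'\subsetneq S$. On $\pa O$, we have $\psi\ge u_S+\eta$. Given a plan from $S$, let $\sigma$ be the first time at which $(\tau-s,Y_s)\in\pa O$ or $S_s\ne S$. By \eqref{eq:supermart} and It\^o's formula, the payoff is at most $\E u_{S_\sigma}(\tau-\sigma,Y_\sigma)\le u_S(\tau,x)-\eta$. Taking the supremum over plans gives a contradiction.
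\end{proof}

The system \eqref{eq:system} is triangular, since the obstacle for $S$ involves only smaller sets. The next lemma makes its Hamiltonians explicit. It extends computations made for $S=[N]$ in \citet{BEZ}.

\begin{lemma}\label{lem:explicit}
For $S\ne\emptyset$, and with $0/0=0$, the set $\{c(\a):\a\in\cA_S\}$ is the possibly empty interval
\[
I_S=\Big\{c\in[0,1]:\ \sum_{j=1}^N\frac{(\mu^j-c)^+}{\mu^j}+\sum_{i\in S}\frac{(c-\mu^i)^+}{1-\mu^i}\le1\Big\}.
\]
For $\a\in\cA_S$ and $g\in\cT_S$,
\begin{equation}\label{eq:L}
L_\a g=-\sum_{i,j\in S,\ i<j}\gamma_{ij}(c(\a))\,\pa^2_{ij}g,\qquad \gamma_{ij}(c)=(1-\mu^i-\mu^j)c+\mu^i\mu^j .
\end{equation}
\end{lemma}
\begin{proof}
The inequality $\nu^j\le c$ forces $a^j\ge(\mu^j-c)^+/\mu^j$, and $\nu^i=c$ forces $b^i\ge(c-\mu^i)^+/(1-\mu^i)$. Conversely, let $c\in I_S$. Give these minimal values to all $a^j$ and to the $b^i$ with $i\in S$. Add the unused mass to $(a^1,b^1)$ in the proportions $(1-\mu^1,\mu^1)$, which does not change $\nu$.

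For $i\ne j$, at least one of the two experts is uncorrupted, so $\E^\a(\Delta G^i-\mu^i)(\Delta G^j-\mu^j)=0$. For $i,j\in S$ this gives $\E^\a(\xi^i-\xi^j)^2=2\gamma_{ij}(c(\a))$. Since $\nabla^2g\,\1=0$, we have $\pa^2_\xi g=-\sum_{i<j}(\xi^i-\xi^j)^2\pa_{ij}^2g$, and \eqref{eq:L} follows.
\end{proof}

\section{Main results}\label{s:main}
We first identify the leading term, and then estimate the error according to whether balanced strategies exist. For $S\in\cS$ we write $v^S_n=T^n\Phi_S$, so that $v_n^{S'}\le v_n^S\le v_n$ for admissible $S'\subset S$.

\subsection{Convergence of the scaled value function}

\begin{theorem}\label{thm:limit}
For every $\mu\in[0,1]^N$ and every $\Phi$ satisfying Assumption~\ref{as:1},
\[
\lim_{M\to\infty}\frac1{\sqrt M}V^M\big(\lceil Mt\rceil,\sqrt Mx\big)=u(1-t,x)
\]
locally uniformly on $[0,1)\times\R^N$. The limit is finite if and only if $\cS\ne\emptyset$.
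\end{theorem}
\begin{proof}
By \eqref{eq:scaling}, it suffices to compare $v_n(x)$ with $u(n,x)$ uniformly over $|x|\le r\sqrt n$, for fixed $r$.

\emph{Step 1: The lower bound.} Let $S\in\cS$, let $h\ge1$ be an integer, and put $\e=\sqrt h$. Define
\begin{equation}\label{eq:gS}
g_S(k,\cdot)=\frac1h\sum_{j=k}^{k+h-1}(v^S_j)_\e\qquad(k=0,1,\dots),
\end{equation}
and interpolate linearly in time. Let $\a\in\cA_S$. Then $v^S_{j+1}\ge P_\a v^S_j$ and $d(\a)\cdot\nabla g_S=0$. By \eqref{eq:kernel}, for $k<\tau<k+1$,
\begin{equation}\label{eq:gSineq}
\pa_\tau g_S(\tau,\cdot)=\frac{(v^S_{k+h}-v^S_k)_\e}h\ge J_\a g_S(k,\cdot)\ge J_\a g_S(\tau,\cdot)-\frac{C}{h^2}\|v^S_{k+h}-v^S_k\| .
\end{equation}
The drift of $\xi$ is never positive, and it vanishes on $S$ under $\a$. Hence $\|v_j^S-\Phi_S\|\le C\sqrt j$, and so $\|v^S_{k+j}-v^S_k\|\le C\sqrt j$. Moreover $\|(J_\a-L_\a)g_S\|\le C\|\nabla^3g_S\|\le C/h$. Therefore the functions $g_S+C\sqrt h+C\tau/h$ form a supersolution family. Proposition~\ref{prop:pde} with $h=\lceil n^{2/3}\rceil$ gives $u(n,\cdot)\le v_n+Cn^{1/3}$.

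\emph{Step 2: The remaining experts in the discrete game.} Let $\a_1,\dots,\a_n\in\cE$ be an optimal feedback strategy for $v_n(x)$, and let $\ell=\lceil n^{2/3}\rceil$. Put
\begin{equation}\label{eq:survivors}
Y_k=x+\sum_{j\le k}\big(\xi_j+d(\a_j)\big),\qquad S_k=\big\{i:\ \#\{j\le k:d^i(\a_j)>0\}<\ell\big\}.
\end{equation}
Then $Y$ is a martingale with bounded increments, and $v_n(x)\le\E\Phi(Y_n-\delta\ell\1_{S_n^c})$. Call round $k$ \emph{bad} if $\a_k\notin\cA_{S_{k-1}}$. A bad round increases one of the $N$ counters in \eqref{eq:survivors} that is still below $\ell$. So there are at most $N\ell$ bad rounds. In particular, $\cA_{S_k}\ne\emptyset$ for $k\ge k_0:=N\ell+1$. We take $n$ so large that $k_0\le n$.

\emph{Step 3: The upper bound.} Let $\e=n^{1/3}$. For $S\in\cS$, let $w_S(\tau,y)$ be the average of $u_S(\tau+\e^2s,y+\e z)$ against a fixed smooth density with compact support in $\{s>0\}$. This is a smooth function with $\pa_\tau w_S\ge L_\a w_S$ for $\a\in\cA_S$. By \eqref{eq:scaling}, $|w_S-u_S|\le C\e$, and $|\pa_\tau^j\nabla^kw_S|\le C\e^{1-2j-k}$ for $1\le j+k\le3$. Choose $\beta>0$ such that $\delta\Phi(-\1_{S^c})\le-2\beta$ whenever $\Phi_S\equiv-\infty$, and put $w_S\equiv-\beta\ell$ for those sets.

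We follow $w_{S_k}(n-k,Y_k)$ from $k=k_0$ to $k=n$. With the set held fixed, Taylor's formula bounds its conditional expected increment by $C\e^{-1}$ in a bad round and by $C\e^{-2}$ in any other round. These terms add up to $O(n^{1/3})$. A change of set does not increase the process, except possibly at the single time when the set ceases to be admissible. The increase is then at most
\[
\Theta=\big(\max_k|Y_k|+C\sqrt n-\beta\ell\big)^+,
\]
and $\E\Theta=O(n/\ell)$ by Doob's inequality. At time $k_0$ the expectation of the process is at most $\max\{u(n,x),-\beta\ell\}+O(n^{1/3})$.

It remains to consider the final time. If $S_n\notin\cS$, then \eqref{eq:face} gives $\Phi(Y_n-\delta\ell\1_{S_n^c})\le w_{S_n}+\Theta$. For $S\in\cS$, the functions $\Phi(y-\delta\ell n^{-1/2}\1_{S^c})-\Phi_S(y)$ lie between $0$ and $2|y|$, and they tend to zero locally uniformly by Dini's theorem. Since $Y_n/\sqrt n$ is bounded in $L^2$, we get $\E|\Phi(Y_n-\delta\ell\1_{S^c})-\Phi_S(Y_n)|=o(\sqrt n)$. Altogether,
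\[
v_n(x)\le\max\{u(n,x),-\beta\ell\}+o(\sqrt n)
\]
uniformly for $|x|\le r\sqrt n$. As $\ell/\sqrt n\to\infty$, this completes the proof, also when $\cS=\emptyset$.
\end{proof}

\begin{remark}
For strictly monotone $\Phi$, Theorem~\ref{thm:limit} reduces to the two limits found in \citet{BEZ}. For $\Phi_{\max}$ and $\mu=(0,0,1,1)$ we have $I_{\{1,2\}}=\emptyset$, so $u(1,(0,0,-r,-r))\to0$ as $r\to\infty$. The two-expert lower bound in Section 4.2 of that paper therefore does not hold for an arbitrary pair of experts, because the forecaster can still follow the others.
\end{remark}

\subsection{Bounded error for the case $\cA_B\ne\emptyset$}
For the rest of Section~\ref{s:main} we add the following assumption, which allows $\Phi=\Phi_{\max}$.

\begin{assume}\label{as:2}
$\mu\in(0,1)^N$ and $\Phi$ is convex. Moreover, either $\Phi$ is strictly monotone, or $\Phi(x)=\max_{p\in\cP}p\cdot x$ for a finite set $\cP$ of probability vectors.
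\end{assume}

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\|v_n^S-u_S(n,\cdot)\|\le C$ for all $S\in\cS$ and $n\ge0$. In particular, if $\cA_B\ne\emptyset$, then
\[
|V^M(m,x)-u(M-m,x)|\le C\qquad\text{for all }0\le m\le M\text{ and }x\in\R^N .
\]
\end{theorem}

The proof uses three lemmas. The first deduces a Hessian bound from convexity and a linear inequality, as \citet[Proposition 3.2]{CD6} do for the unrestricted game.

\begin{lemma}\label{lem:reg}
For $S\in\cS$, the function $u_S$ is convex in $x$ and is $C^1$ for $\tau>0$, with
\[
\Phi_S\le u_S\le\Phi_S+C\sqrt\tau,\qquad 0\le\pa_\tau u_S\le C\tau^{-1/2},\qquad 0\le\nabla^2u_S\le C\tau^{-1/2}I .
\]
The functions $v^S_n$ are convex and nondecreasing in $n$.
\end{lemma}
\begin{proof}
The function $u_S(\tau,\cdot)$ is a supremum of convex functions. For $\a\in\cA_S$, \eqref{eq:scaling} gives $0\le L_\a u_S\le\pa_\tau u_S\le C\tau^{-1/2}$ in the sense of distributions. Conditioning on the move of the adversary shows that
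\[
y^\top\Sigma_\a y\ge\min_k\sum_{j\ne k}\mu^j(1-\mu^j)(y^j)^2\ge|y|^2/C\qquad\text{for }y\perp\1 .
\]
Since $\nabla^2u_S\ge0$ and $\nabla^2u_S\,\1=0$, we obtain $\operatorname{Tr}\nabla^2u_S\le CL_\a u_S$, and the Hessian bound follows. Joint $C^1$ regularity then follows from scaling. Finally, $T\Phi_S\ge P_\a\Phi_S\ge\Phi_S$ by Jensen's inequality.
\end{proof}

The second lemma covers the controls outside $\cA_S$. After mollification, the cost of their drift outweighs what they gain in variance.

\begin{lemma}\label{lem:drift}
There is a constant $K\ge1$ with the following property. Let $n\ge K^2$, $\e^2=K\sqrt n$, $S\in\cS$ and $g=(u_S)_\e$. For all $\a\in\cE$, $\tau\in[\e^2,2n]$ and $t\in[\tau,\tau+1]$,
\[
(\pa_\tau-L_\a)g(t,\cdot)\ge-\tfrac13\,d(\a)\cdot\nabla g(\tau,\cdot)-C\e^{-2}\tau^{-1/2}.
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We now define the smoothing operator. Let $f(0)=f'(0)=0$ and $f''(s)=(1+s^2)^{-3/4}$, so that $f\ge0$ and $f'$ is bounded. Fix $\kappa>0$ with $\kappa\sup|f'|\sum_{i,j}|\pa^2_{ij}\rho|\le\rho/2$. For $\e\ge1$ and Lipschitz $g$, put
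\[
Qg=g_\e-\kappa\sum_{i,j}f(\e^2\pa^2_{ij}g_\e),\qquad Rg=(Qg)_\e .
\]
The derivatives of these operators at $g$ in the direction $\psi$ are
\[
Q'_g\psi=\psi_\e-\kappa\e^2\sum_{i,j}f'(\e^2\pa_{ij}^2g_\e)\,\pa^2_{ij}\psi_\e,\qquad R'_g\psi=(Q'_g\psi)_\e .
\]
By the choice of $\kappa$,
\begin{equation}\label{eq:positive}
Q'_g1=1,\qquad \tfrac12\psi_\e\le Q'_g\psi\le\tfrac32\psi_\e\quad\text{for }\psi\ge0 .
\end{equation}
Thus $Q$ and $R$ are monotone. They commute with translations and with the addition of constants, so they are nonexpansive and preserve $\cT$. They also fix affine functions. Comparing with tangent planes, we obtain
\begin{equation}\label{eq:sandwich}
g\le Rg\le g_{\e\e}\qquad\text{for convex }g .
\end{equation}
The third lemma allows us to exchange $L_\a$ and $J_\a$ without any bound on $\nabla^3g$.

\begin{lemma}\label{lem:key}
Let $g\in C^2(\R^N)$ be Lipschitz with $1+\e^2\|\nabla^2g\|\le\Lambda$. For $\a\in\cA$ and $\cL,\tilde\cL\in\{L_\a,J_\a\}$,
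\[
\tilde\cL\,Rg\le R'_g(\cL g)+C\Lambda^{3/2}\e^{-4}.
\]
\end{lemma}
\begin{proof}
Let $B=\e^2\nabla^2g_\e$. Define $\Gamma\ge0$ by
\[
\Gamma^2=\E^\a|\pa_\xi B|^2\ \text{ if }\cL=L_\a,\qquad \Gamma^2=\E^\a|B(\cdot+\xi)-B|^2\ \text{ if }\cL=J_\a .
\]
For an entry $b$ of $B$, and with $\tilde b=b(\cdot+\xi)$, we have
\begin{align*}
L_\a f(b)&=f'(b)L_\a b+\tfrac12f''(b)\,\E^\a(\pa_\xi b)^2,\\
J_\a f(b)&=f'(b)J_\a b+\E^\a\big[f(\tilde b)-f(b)-f'(b)(\tilde b-b)\big].
\end{align*}
Here $|b|\le\Lambda$, and $f''\ge\Lambda^{-3/2}/2$ on $[-\Lambda,\Lambda]$. Summing over the entries gives $\cL Qg\le Q'_g(\cL g)-C^{-1}\Lambda^{-3/2}\Gamma^2$. By convolution and Jensen's inequality,
\begin{equation}\label{eq:gain}
\cL Rg\le R'_g(\cL g)-C^{-1}\Lambda^{-3/2}(\Gamma_\e)^2 .
\end{equation}

For a fixed value of $\xi$, let
\[
\psi=\pa_\xi^2Rg=\e^{-2}\rho_\e*(\xi^\top B\xi)-\kappa\,(\pa_\xi^2\rho_\e)*\sum_{i,j}f(B_{ij}).
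\]
Since $f$ is Lipschitz and $f(0)=0$, \eqref{eq:kernel} yields
\[
|\pa_\xi\psi|\le C\e^{-2}|\pa_\xi B|_\e,\qquad|\psi(\cdot+\xi)-\psi|\le C\e^{-2}|B(\cdot+\xi)-B|_\e,\qquad\|\nabla^2\psi\|\le C\Lambda\e^{-4}.
\]
For $s\in[0,1]$, the difference $\psi(\cdot+s\xi)-\psi$ is within $C\|\nabla^2\psi\|$ of both $s\,\pa_\xi\psi$ and $s(\psi(\cdot+\xi)-\psi)$. With either definition of $\Gamma$, we conclude that
\[
|(J_\a-L_\a)Rg|=\Big|\E^\a\int_0^1(1-s)\big(\psi(\cdot+s\xi)-\psi\big)ds\Big|\le C\e^{-2}\Gamma_\e+C\Lambda\e^{-4}.
\]
Add this to \eqref{eq:gain} and maximize over the value of $\Gamma_\e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The numbers
\[
E_n=\max_{S\in\cS}\max_{k\le n}\|v^S_k-u_S(k,\cdot)\|
\]
satisfy $E_n\le C\sqrt n$, so we only need to consider large $n$. We suppress the space variable.

\emph{Step 1: The upper bound.} Take $K$, $\e$, $g$, $\a$, $\tau$ and $t$ as in Lemma~\ref{lem:drift}, and put $w(t)=Rg(t)$. By Lemma~\ref{lem:reg}, we may apply Lemma~\ref{lem:key} to $g(t)$ with $\Lambda(\tau)=1+C\e^2\tau^{-1/2}$. The function $\psi=d(\a)\cdot\nabla g(\tau)$ is nonnegative, so \eqref{eq:positive} gives
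\[
\tfrac13R'_{g(t)}\psi\le R'_{g(\tau)}\psi=d(\a)\cdot\nabla w(\tau).
\]
Lemmas~\ref{lem:drift} and~\ref{lem:key} now yield
\[
\pa_\tau w(t)=R'_{g(t)}\pa_\tau g(t)\ge J_\a w(t)-d(\a)\cdot\nabla w(\tau)-C\Lambda(\tau)^{3/2}\e^{-4}.
\]
We may replace $J_\a w(t)$ by $J_\a w(\tau)$ here, because
\[
\|J_\a w(t)-J_\a w(\tau)\|\le C\e^{-2}\|Qg(t)-Qg(\tau)\|\le C\e^{-2}\tau^{-1/2}\le C\Lambda(\tau)\e^{-4}.
\]
Integrating over $t\in[\tau,\tau+1]$ and maximizing over $\a\in\cE$, we obtain
\begin{equation}\label{eq:potential}
w(\tau+1)\ge Tw(\tau)-C\Lambda(\tau)^{3/2}\e^{-4}.
\end{equation}
The errors for $\tau=\e^2+k$, $0\le k<n$, add up to at most $C(n\e^{-4}+n^{1/4}\e^{-1})\le C$. By \eqref{eq:sandwich}, $w(\e^2)\ge\Phi_S$. Iterating \eqref{eq:potential}, and using Lemma~\ref{lem:reg} and the symmetry of $\rho$, we get
\begin{equation}\label{eq:upper}
v_n^S\le w(n+\e^2)+C\le(u_S)_{\e\e\e}(n+\e^2)+C\le u_S(n)+\frac{C\e^2}{\sqrt n}+C\le u_S(n)+C .
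\end{equation}

\emph{Step 2: The lower bound on average.} Put $K_n=\sqrt{1+E_n}$ and $h=\e^2=\lceil K_n\sqrt n\rceil$. Then $h\le n/2$ for large $n$. Let $g_S$ be given by \eqref{eq:gS}. We estimate it by comparing each $v_j^S$ with $u_S(j)$. Lemma~\ref{lem:reg} and \eqref{eq:kernel} give $h\|\nabla^2(v_j^S)_\e\|\le CE_n+Ch/\sqrt{j+1}$ for $j\le n$, where for $j=0$ we use the Lipschitz bound. Therefore, for $0\le\tau\le n-h$ and $k=\lfloor\tau\rfloor$,
\[
1+h\|\nabla^2g_S(\tau)\|+\|v^S_{k+h}-v^S_k\|\le\Lambda(\tau):=C\Big(K_n^2+\frac h{\sqrt{\tau+1}}\Big).
\]
Let $\a\in\cA_S$. By \eqref{eq:gSineq}, \eqref{eq:positive} and Lemma~\ref{lem:key}, at noninteger times
\[
\pa_\tau Rg_S\ge R'_{g_S}(J_\a g_S)-C\Lambda h^{-2}\ge L_\a Rg_S-C\Lambda^{3/2}h^{-2}.
\]
The operator $R$ preserves the order of the functions $g_S$, and $Rg_S(0)\ge\Phi_S$ by Lemma~\ref{lem:reg} and \eqref{eq:sandwich}. Hence the functions $Rg_S(\tau)+Ch^{-2}\int_0^\tau\Lambda^{3/2}$ form a supersolution family on $[0,n-h]$. The added term is at most $C(nK_n^3h^{-2}+n^{1/4}h^{-1/2})\le CK_n$. Proposition~\ref{prop:pde} and the monotonicity of $v_j^S$ in $j$ give
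\begin{equation}\label{eq:average}
u_S(n)\le u_S(n-h)+CK_n\le Rg_S(n-h)+CK_n\le(v^S_n)_{\e\e\e}+CK_n .
\end{equation}

\emph{Step 3: Removing the average.} Fix $x$, let $\varrho=\rho*\rho*\rho$, and consider the convex function
\[
\chi(y)=v_n^S(x+\e y)-u_S(n,x)-\e y\cdot\nabla u_S(n,x).
\]
By \eqref{eq:upper} and Lemma~\ref{lem:reg}, $\chi(y)\le CK_n(1+|y|^2)$. By \eqref{eq:average}, $\int\chi\varrho\ge-CK_n$. Integrating the inequality $\chi(0)\ge2\chi(y)-\chi(2y)$ against $\varrho$ gives $\chi(0)\ge-CK_n$.

Together with \eqref{eq:upper}, this shows that $\|v_n^S-u_S(n)\|\le C\sqrt{1+E_n}$ for all $S$ and $n$. Since $E_n$ is nondecreasing, $E_n\le C\sqrt{1+E_n}$. Thus $E_n$ is bounded.
\end{proof}

\noindent\textbf{A strategy for the forecaster.} \citet{BEZ} point out that following the gradient of the limit need not be asymptotically optimal. Step 1 provides a substitute when $\cA_B\ne\emptyset$. Take $S=[N]$ and $n=M$ in that step. With $k+1$ rounds to go, the forecaster plays a minimizer of
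\[
\phi\mapsto\max_\a\E^{\phi,\a}w(\e^2+k,x+\Delta X).
\]
This is an $N\times2N$ matrix game built from $u$. By \eqref{eq:potential} and \eqref{eq:upper}, his expected regret from the state $x$ is at most $u(M,x)+C$ against every adversary. It is therefore within a constant of the minimax regret.

\subsection{Error bound when $\cA_B=\emptyset$}
In this case $u$ is a maximum of the functions $u_S$ and need not be differentiable. We treat separately the early rounds, in which the adversary selects an admissible set.

\begin{theorem}\label{thm:empty}
Let $\mu\in(0,1)^N$ and $\Phi=\Phi_{\max}$. For $M\ge2$,
\[
-C\le V^M(0,0)-\sqrt M\,u(1,0)\le C\sqrt{\log M}.
\]
\end{theorem}
\begin{proof}
Write $n=M$. The lower bound follows from $v_n\ge v_n^S$ and Theorem~\ref{thm:sharp}. For the upper bound we may take $n$ large.

\emph{Step 1: Reduction to the early rounds.} Use \eqref{eq:survivors} with $x=0$, $\ell=\lceil K\sqrt{n\log n}\rceil$ and $k_0=N\ell+1$, where $K$ is a large constant. Put $X_k=\xi_1+\dots+\xi_k$. Under the optimal strategy, $v_{n-k}(X_k)$ is a martingale with increments bounded by $2$, and it starts at $v_n(0)\ge0$. By Azuma's inequality, with probability at least $1-1/n$ we have both $\Phi(X_n)>-\delta\ell/2$ and $\max_iY^i_n<\delta\ell/2$. On this event the best expert belongs to $S_{k_0}$, since $X^i_n\le Y^i_n-\delta\ell$ for all the others.

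Let $\hat S=S_{k_0}$ if this set is nonempty, and $\hat S=\{1\}$ otherwise. Then $\hat S\in\cS$. As $|X^i_n|\le n$, Theorem~\ref{thm:sharp} gives
\begin{equation}\label{eq:early}
v_n(0)\le\E\Phi_{\hat S}(X_n)+2\le\E v^{\hat S}_{n-k_0}(X_{k_0})+2\le\E u(n,X_{k_0})+C .
\end{equation}

\emph{Step 2: Exponential weights over the admissible sets.} All functions $u_S$ are now evaluated at time $n$. For $\eta\in(0,1]$ let $\Psi=\eta^{-1}\log\sum_{S\in\cS}e^{\eta u_S}$. Fix a point of $\R^N$ and $\a\in\cE$. The set $Z=\{i:d^i(\a)=0\}$ is admissible. Put $\pi_S=e^{\eta(u_S-\Psi)}$ and $q_S=\sum_{i\notin Z}\pa_iu_S$. By Lemma~\ref{lem:reg} and a second-order expansion of the exponential around $\eta\,\pa_\xi u_Z$,
\begin{align}
P_\a\Psi-\Psi&\le\frac C{\sqrt n}+\frac1\eta\E^\a\log\sum_S\pi_Se^{\eta\pa_\xi u_S}\notag\\
&\le\frac C{\sqrt n}+\sum_S\pi_S\big(-\delta q_S+C\eta|\nabla u_S-\nabla u_Z|^2\big).\label{eq:softmax}
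\end{align}
We claim that
\[
|\nabla u_S-\nabla u_Z|^2\le Cq_S+Cn^{-1/2}(u_Z-u_S)^+ .
\]
The gradients are bounded, so we may assume that $q_S$ is below a small constant. Then $S\cap Z\ne\emptyset$, and Lemma~\ref{lem:poly}(ii) in the Appendix gives $u_S-u_{S\cap Z}\le C\sqrt n\,q_S$. Every nonnegative $\psi\in C^{1,1}(\R^N)$ satisfies $|\nabla\psi|^2\le2\|\nabla^2\psi\|\psi$. Applying this to $u_S-u_{S\cap Z}$ and to $u_Z-u_{S\cap Z}$ proves the claim.

Since $\pi_S\le e^{-\eta(u_Z-u_S)}$, we have $\eta\pi_S(u_Z-u_S)^+\le1$. For a small fixed $\eta$, \eqref{eq:softmax} thus gives $P_\a\Psi\le\Psi+C/\sqrt n$. As $u(n,\cdot)\le\Psi\le u(n,\cdot)+C$, the right-hand side of \eqref{eq:early} is at most $u(n,0)+C+Ck_0/\sqrt n$.
\end{proof}

\section{Explicit results for the regret against the best expert}\label{s:special}
In this section $\Phi=\Phi_{\max}$, $\mu\in(0,1)^N$ and $\cA_B\ne\emptyset$. For $S\ne\emptyset$, let $U_S(\tau,x)$ be the supremum of $\E\Phi_S(Y_\tau)$ over controls with values in $\cA_B$. The function $U=U_{[N]}$ solves $\pa_\tau U=\max_{\a\in\cA_B}L_\a U$. It is the lower bound of \citet{BEZ}, written in terms of the time to maturity. We now determine when the option of abandoning experts has any value.

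\begin{proposition}\label{prop:criterion}
If
\begin{equation}\label{eq:criterion}
\max_{c\in I_{\{i,j\}}}\gamma_{ij}(c)=\max_{c\in I_{[N]}}\gamma_{ij}(c)\qquad\text{for all }i\ne j,
\end{equation}
then $u=U$. Otherwise $u(\tau,x)>U(\tau,x)$ for all $\tau>0$ and $x\in\R^N$.
\end{proposition}
\begin{proof}
Clearly $u\ge U$. As in Proposition~\ref{prop:pde}, $\pa_\tau U_S\ge L_\a U_S$ for $\a\in\cA_B$.

Assume \eqref{eq:criterion}. It suffices to extend the last inequality to $\a\in\cA_S$, since $(U_S)$ is then a supersolution family. Note that $I_{[N]}\subset I_S\subset I_{\{i,j\}}$ for $i,j\in S$. If $\gamma_{ij}$ has positive slope for some pair in $S$, then \eqref{eq:criterion} gives $\max I_S=\max I_{[N]}$. A negative slope similarly gives $\min I_S=\min I_{[N]}$. If both signs occur, then $I_S=I_{[N]}$, and the inequality follows from \eqref{eq:L}.

If they do not both occur, there is $\a^*\in\cA_B$ such that $c(\a^*)$ maximizes every $\gamma_{ij}$, $i,j\in S$, over $I_S$. Let $G(\tau,x)=\E\Phi_S(x+\Sigma_{\a^*}^{1/2}W_\tau)$. The maximum function is submodular, so $\pa^2_{ij}G\le0$ for $i\ne j$. By \eqref{eq:L}, $\pa_\tau G=L_{\a^*}G\ge L_\a G$ for all $\a\in\cA_S$. It\^o's formula gives $G=U_S$, and the inequality holds again.

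Now suppose that \eqref{eq:criterion} fails for $i,j$, and denote its two sides by $\gamma^*>\gamma_B$. Take $x^i=x^j=0$ and let the other coordinates tend to $-\infty$. Then $u(\tau,x)\ge\sqrt{\gamma^*\tau/\pi}$, whereas $U(\tau,x)\to U_{\{i,j\}}(\tau,0)=\sqrt{\gamma_B\tau/\pi}$. Given $\tau>0$, there are thus $x_0\in\R^N$ and $r,\eta>0$ such that $(u-U)(\tau/2,\cdot)\ge\eta$ within distance $r$ of the line $x_0+\R\1$.

Start from any $x$ and use any balanced control. Let $y_s$, $0\le s\le\tau/2$, be the affine path from $x$ to $x_0$. Let $z_s$ be the projection of $Y_s-y_s$ onto $\1^\perp$, and $b_s=(r^2-|z_s|^2)^+$. The matrices $\Sigma_\a$ are uniformly positive on $\1^\perp$, so the drift of $e^{Ks}b_s^3$ is at least
\[
e^{Ks}b_s\big(Kb_s^2-C'b_s+(r^2-b_s)/C'\big),
\]
where $C'$ does not depend on $K$ or on the control. This is nonnegative for large $K$, and hence $\P(|z_{\tau/2}|<r)\ge e^{-K\tau/2}$. By \eqref{eq:supermart} and its analogue for $U$,
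\[
u(\tau,x)\ge\E U(\tau/2,Y_{\tau/2})+\eta e^{-K\tau/2}\ge\E\Phi(Y_\tau)+\eta e^{-K\tau/2}.
\]
Taking the supremum over the controls finishes the proof.
\end{proof}

\begin{example}[Identical experts]\label{ex:identical}
Let $N\ge3$ and $\mu^i=\mu\in(0,1)$ for all $i$. Then
\[
I_S=\Big[\mu-\frac\mu N,\ \mu+\frac{1-\mu}{|S|}\Big],\qquad\gamma_{ij}(c)=(1-2\mu)c+\mu^2 ,
\]
so \eqref{eq:criterion} holds exactly when $\mu\ge1/2$. In that case Theorem~\ref{thm:sharp} gives
\[
V^M(0,0)=\sqrt{M\Big(\mu(1-\mu)+\frac{\mu(2\mu-1)}N\Big)}\;\E\max_{i\le N}W^i_1+O(1).
\]
For $\mu<1/2$ the regret exceeds $U(M,0)$ by a term of order $\sqrt M$. By convexity, the equations in \eqref{eq:system} are then obstacle problems for the heat operators
\[
\pa_\tau-\frac12\Big(\mu(1-\mu)+\frac{(1-\mu)(1-2\mu)}{|S|}\Big)\Delta .
\]
Each abandoned expert thus raises the variance of those who remain.
\end{example}

\begin{example}[The order of the error is optimal]\label{ex:sharp}
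Let $N=3$ and $\mu^i=1/2$, so that $u(\tau,x)=\E\Phi(x+\frac12W_\tau)$. We show that
\begin{equation}\label{eq:optimal}
\liminf_{M\to\infty}\big(V^M(0,0)-u(M,0)\big)\ge\frac1{12\sqrt3\,\pi}.
\end{equation}
Use the constant balanced control $a^1=a^2=a^3=1/3$. Then $\Delta G$ equals $0$ with probability $1/4$, each $\1_{\{i\}}$ with probability $1/6$, and each $\1-\1_{\{i\}}$ with probability $1/12$. The vector $\zeta=(\xi^1-\xi^3,\xi^2-\xi^3)$ is centered and bounded, and its support contains $0$ and generates $\mathbb Z^2$. Let $\varphi$ be the centered Gaussian density with the same covariance. The local Edgeworth expansion \citep[Theorem 22.1]{BR} states that, uniformly in $y\in M^{-1/2}\mathbb Z^2$,
\[
\P\big(\zeta_1+\dots+\zeta_M=\sqrt My\big)=\frac1M\Big(\varphi(y)-\frac{\E\,\pa_\zeta^3\varphi(y)}{6\sqrt M}\Big)+O\Big(\frac1{M^2(1+|y|)^4}\Big).
\]
Multiply by $\sqrt M\max\{y^1,y^2,0\}$ and sum over $y$. The two Riemann sums differ from their integrals by $O(1/M)$, because the integrands are Lipschitz, and are smooth with rapidly decaying derivatives away from three rays. Hence
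\[
V^M(0,0)\ge\E\Phi(\xi_1+\dots+\xi_M)=u(M,0)+\tfrac16\E\,\pa_\xi^3u(1,0)+o(1).
\]
Since $\nabla^2u\,\1=0$, we have $\E\,\pa^3_\xi u=\frac1{12}\sum_i\pa_i^3u=\frac14\pa_1\pa_2\pa_3u$. Let $H$ be the distribution function of $W^1_1/2$. Then $u(1,x)=\int\big(\1_{\{s>0\}}-\prod_iH(s-x^i)\big)ds$, so $\pa_1\pa_2\pa_3u(1,0)=\int(H')^3=2/(\sqrt3\,\pi)$. This proves \eqref{eq:optimal}.
\end{example}

\section{Conclusion}
Over a long horizon, a limited adversary chooses both the variance of the gains and the times at which he abandons experts. The resulting system \eqref{eq:system} gives the limit of the scaled value in all four regimes distinguished by \citet{BEZ}; see Theorem~\ref{thm:limit}. For the regret against the best expert and $\mu\in(0,1)^N$, we obtained the following.
\begin{enumerate}[(i)]
\item \emph{With balanced strategies,} the regret is $\sqrt M\,u(1,0)+O(1)$, and $O(1)$ cannot in general be replaced by $o(1)$; see Theorem~\ref{thm:sharp} and Example~\ref{ex:sharp}. Balanced play attains the leading term exactly when \eqref{eq:criterion} holds; see Proposition~\ref{prop:criterion}.
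\item \emph{Without balanced strategies,} the regret is $\sqrt M\,u(1,0)+O(\sqrt{\log M})$; see Theorem~\ref{thm:empty}. We do not know whether the error is bounded in this case.
\end{enumerate}

\appendix
\section*{Appendix A.}
We first establish two facts about piecewise linear final conditions. If $\Phi(x)=\max_{p\in\cP}p\cdot x$, then $\Phi_S(x)=\max_{p\in\cP_S}p\cdot x$, where $\cP_S$ consists of the elements of $\cP$ supported in $S$.

\begin{lemma}\label{lem:poly}
Let Assumption~\ref{as:2} hold with $\Phi$ of this form. Let $S\in\cS$, $\tau>0$ and $x\in\R^N$.
\begin{enumerate}[(i)]
\item There is a probability $\pi$ on $\cP_S$ such that
\[
\nabla u_S(\tau,x)=\sum_p\pi(p)\,p,\qquad\sum_p\pi(p)\big(\Phi_S(x)-p\cdot x\big)^7\le C\tau^{7/2}.
\]
\item For every admissible $Z\subset S$,
\[
\min\big\{u_S(\tau,x)-u_Z(\tau,x),\ \sqrt\tau\big\}\le C\sqrt\tau\sum_{i\notin Z}\pa_iu_S(\tau,x).
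\]
\end{enumerate}
\end{lemma}
\begin{proof}
Given a plan from $S$ with payoff $\Pi$, choose a measurable $\hat p\in\cP_{S_\tau}$ with $\hat p\cdot Y_\tau=\Phi_{S_\tau}(Y_\tau)$. Using the same plan from $x'$ shows that $u_S(\tau,x')\ge\Pi+\E\hat p\cdot(x'-x)$. Hence $\E\hat p\to\nabla u_S(\tau,x)$ along every maximizing sequence of plans.

Fix $C_0$ such that $\E[\,|Y_\tau-Y_\sigma|\mid\cF_\sigma]\le C_0\sqrt\tau$ for all plans and all stopping times $\sigma\le\tau$. To \emph{freeze} a set $S'$ at time $\sigma$ means to keep this set from then on and to use a fixed element of $\cA_{S'}$. By Jensen's inequality, this yields a conditional payoff of at least $\Phi_{S'}(Y_\sigma)$.

(i) Put $S_{0-}=S$, and let $\sigma$ be the first time at which $\Phi_{S_{s-}}(Y_s)-\Phi_{S_s}(Y_s)>C_0\sqrt\tau$. On $\{\sigma\le\tau\}$ the conditional payoff is at most $\Phi_{S_\sigma}(Y_\sigma)+C_0\sqrt\tau$, so it is better to freeze $S_{\sigma-}$. There is thus a maximizing sequence of plans without such jumps. The set changes at most $N$ times, so these plans satisfy
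\[
0\le\Phi_S(x)-\hat p\cdot x\le C\big(\sqrt\tau+\sup_{s\le\tau}|Y_s-x|\big).
\]
Apply the Burkholder--Davis--Gundy inequality, and let $\pi$ be a limit point of the laws of $\hat p$.

(ii) Let $q=\sum_{i\notin Z}\pa_iu_S(\tau,x)$, and let $\theta_0$ be the smallest positive coordinate of an element of $\cP$. We may assume that $q<\theta_0/2$. The martingale $\zeta_s=\P(\hat p\notin\cP_Z\mid\cF_s)$ is continuous, and $\limsup\theta_0\zeta_0\le q$ along a maximizing sequence. So we may assume that $\zeta_0<1/2$. Let $\sigma$ be the first time at which $\zeta_s=1/2$, with $\sigma=\infty$ if there is none. Then $\P(\sigma<\infty)\le2\zeta_0$, and $\hat p\in\cP_Z$ on $\{\sigma=\infty\}$.

We form two new plans. The first follows the given plan and freezes $S_\sigma$ at time $\sigma$. The second has the same control as the first, but its sets are intersected with $Z$. These intersections are admissible, because $\zeta_{\sigma\wedge\tau}<1$ forces $\cP_{S_{\sigma\wedge\tau}\cap Z}\ne\emptyset$ almost surely. The second plan is therefore a plan from $Z$.

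On $\{\sigma=\infty\}$ all three plans pay $\hat p\cdot Y_\tau$. On $\{\sigma<\infty\}$, the identity $\zeta_\sigma=1/2$ gives
\[
\E[\hat p\cdot Y_\tau\mid\cF_\sigma]\le\tfrac12\Phi_{S_\sigma}(Y_\sigma)+\tfrac12\Phi_{S_\sigma\cap Z}(Y_\sigma)+C_0\sqrt\tau ,
\]
while the new plans have conditional payoffs at least $\Phi_{S_\sigma}(Y_\sigma)$ and $\Phi_{S_\sigma\cap Z}(Y_\sigma)$. Thus
\[
2\Pi\le u_S(\tau,x)+u_Z(\tau,x)+4C_0\sqrt\tau\,\zeta_0 .
\]
Passing to the limit gives $u_S(\tau,x)-u_Z(\tau,x)\le4C_0\sqrt\tau\,q/\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
In this proof the constants $C$ do not depend on $K$. Note that
\[
K\le\e\le\sqrt\tau\le2\e^2/K .
\]
Fix $x$. Put $Z=\{i\in S:d^i(\a)=0\}$ and $q=\sum_{i\notin Z}\pa_iu_S$, so that $d(\a)\cdot\nabla g\ge\delta q_\e$. Write $\omega=\e^{-2}\tau^{-1/2}$ and $\lambda=\e^{1/3}$.

\emph{Step 1: The easy cases.} If $Z=S$, then $(\pa_\tau-L_\a)g\ge0$. In general, Lemma~\ref{lem:reg} gives $(\pa_\tau-L_\a)g(t,x)\ge-C/K$. For large $K$, the conclusion therefore holds whenever $q_\e(\tau,x)$ is bounded below by a positive constant independent of $K$.

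This is the case if $\Phi_Z\equiv-\infty$. Indeed, convexity gives $rq\ge u_S-u_S(\tau,\cdot-r\1_{Z^c})$. Using $u_S\le\Phi+C\sqrt\tau$ and \eqref{eq:face}, and letting $r\to\infty$, we get $q\ge-\Phi(-\1_{Z^c})>0$.

We may thus assume that $Z\subsetneq S$ and that $\Phi_Z$ is finite. Then $Z\in\cS$, and $\Phi$ is not strictly monotone, so Lemma~\ref{lem:poly} applies. The function $D=u_S-u_Z$ is nonnegative and $2$-Lipschitz in space. If $D(\tau,x)\ge3\sqrt\tau$, then $D(\tau,\cdot)\ge\sqrt\tau$ within distance $\e$ of $x$, and Lemma~\ref{lem:poly}(ii) gives $q_\e(\tau,x)\ge1/C$. From now on we assume that $D(\tau,x)<3\sqrt\tau$.

\emph{Step 2: A bound on $D_\e$.} For $t\in[\tau,\tau+1]$ we now have $D(t,x-y)\le C(\sqrt\tau+|y|)$. Since $\rho$ has exponential tails and $\omega\ge\e^{-4}/2$,
\begin{equation}\label{eq:tail}
\int_{|y|>\lambda\e}(1+|y|)D(t,x-y)\rho_\e(y)\,dy\le C\e^3e^{-\lambda/2}\le C\omega .
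\end{equation}
For $|y|\le\lambda\e$, we have $D\le C(1+\lambda\e/\sqrt\tau)\min\{D,\sqrt\tau\}$ at the point $(\tau,x-y)$. By Lemma~\ref{lem:poly}(ii) and \eqref{eq:tail},
\begin{equation}\label{eq:Dq}
D_\e(\tau,x)\le C(\sqrt\tau+\lambda\e)\,q_\e(\tau,x)+C\omega .
\end{equation}

\emph{Step 3: The time derivative.} We show that for $t\in[\tau,\tau+1]$,
\begin{equation}\label{eq:Dt}
|\pa_\tau D_\e(t,x)|\le\frac{C\lambda}{\e\sqrt\tau}D_\e(t,x)+C\omega .
\end{equation}
For $p\in\cP_S$ put $r(p)=\Phi_S(x)-p\cdot x\ge0$, and choose $p_0$ with $r(p_0)=0$. Let $z$ be the orthogonal projection of $x$ onto the span of the vectors $p-p_0$ with $r(p)\le\lambda\sqrt\tau$. For these vectors, $(p-p_0)\cdot(x-z)=0$ and $|(p-p_0)\cdot z|=r(p)\le\lambda\sqrt\tau$. Only finitely many such spanning families can occur, so $|z|\le C\lambda\sqrt\tau$. For the remaining $p\in\cP_S$ we have $|(p-p_0)\cdot(x-z)|\le r(p)+2|z|\le Cr(p)$. Hence
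\[
|(p-p_0)\cdot(x-z)|\le\frac{C\,r(p)^7}{(\lambda\sqrt\tau)^6}\qquad\text{for all }p\in\cP_S .
\]
Since $D(\tau,x)<3\sqrt\tau$, Lemma~\ref{lem:reg} gives $\Phi_S(x)-\Phi_Z(x)\le C\sqrt\tau$. For $S'\in\{S,Z\}$ and $p\in\cP_{S'}$, it follows that
\[
r(p)\le C\sqrt\tau+2|y|+\Phi_{S'}(x-y)-p\cdot(x-y).
\]
Lemma~\ref{lem:poly}(i) at the point $(t,x-y)$ then yields
\[
\big|(\nabla u_{S'}(t,x-y)-p_0)\cdot(x-z)\big|\le\frac{C(\sqrt\tau+|y|)^7}{(\lambda\sqrt\tau)^6}.
\]
Combining the bounds for $S$ and $Z$ and integrating against $\rho_\e$, we find
\begin{equation}\label{eq:far}
|(x-z)\cdot\nabla D_\e(t,x)|\le C\sqrt\tau\,\lambda^{-6}=C\tau\omega .
\end{equation}
The scaling relation \eqref{eq:scaling} gives $2t\,\pa_\tau D(t,x')=D(t,x')-x'\cdot\nabla D(t,x')$ for all $x'$. Take $x'=(x-z)+(z-y)$, integrate against $\rho_\e(y)$, and integrate by parts:
\[
2t\,\pa_\tau D_\e(t,x)=D_\e(t,x)-(x-z)\cdot\nabla D_\e(t,x)-\int D(t,x-y)\operatorname{div}_y\big((z-y)\rho_\e(y)\big)\,dy .
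\]
The divergence is bounded in absolute value by $C\e^{-1}(\lambda\sqrt\tau+|y|)\rho_\e(y)$. Splitting the integral at $|y|=\lambda\e$ and using \eqref{eq:tail} and \eqref{eq:far}, we obtain \eqref{eq:Dt}.

\emph{Step 4: Conclusion.} By \eqref{eq:Dt} and Gronwall's inequality, $D_\e(t,x)\le CD_\e(\tau,x)+C\omega$. Since $D\ge0$, \eqref{eq:kernel} gives $|L_\a D_\e|\le C\e^{-2}D_\e$. Moreover $(\pa_\tau-L_\a)(u_Z)_\e\ge0$, because $\a\in\cA_Z$. With \eqref{eq:Dq} and \eqref{eq:Dt}, these facts give
\[
(\pa_\tau-L_\a)g(t,x)\ge(\pa_\tau-L_\a)D_\e(t,x)\ge-C\Big(\frac1{\e^2}+\frac\lambda{\e\sqrt\tau}\Big)(\sqrt\tau+\lambda\e)\,q_\e(\tau,x)-C\omega .
\]
The product of the two brackets equals
\[
\frac{\sqrt\tau}{\e^2}+\frac{2\lambda}\e+\frac{\lambda^2}{\sqrt\tau}\le\frac2K+\frac3{K^{1/3}} .
\]
For large $K$, the coefficient of $q_\e(\tau,x)$ is therefore at most $\delta/3$ in absolute value, which proves the lemma.
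\end{proof}

\begin{thebibliography}{99}

\bibitem[Bayraktar et~al.(2020)]{BEZ4}
E.~Bayraktar, I.~Ekren and X.~Zhang. Finite-time 4-expert prediction problem. \emph{Communications in Partial Differential Equations}, 45, 2020.

\bibitem[Bayraktar et~al.(2021)]{BEZ}
E.~Bayraktar, I.~Ekren and X.~Zhang. Prediction against a limited adversary. \emph{Journal of Machine Learning Research}, 22(72):1--33, 2021. We refer to the version arXiv:2011.01217.

\bibitem[Bhattacharya and Ranga Rao(1976)]{BR}
R.~N. Bhattacharya and R.~Ranga Rao. \emph{Normal Approximation and Asymptotic Expansions}. Wiley, 1976.

\bibitem[Cagnetti et~al.(2011)]{CGT}
F.~Cagnetti, D.~Gomes and H.~V. Tran. Convergence of a numerical scheme for the Hamilton--Jacobi equation: a new approach with the adjoint method. arXiv:1106.0444, 2011.

\bibitem[Calder and Drenska(2026a)]{CD5}
J.~Calder and N.~Drenska. The finite-horizon five-expert prediction problem. arXiv:2609.38035, 2026.

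\bibitem[Calder and Drenska(2026b)]{CD6}
J.~Calder and N.~Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem[Drenska and Kohn(2020)]{DK}
N.~Drenska and R.~V. Kohn. Prediction with expert advice: a PDE perspective. \emph{Journal of Nonlinear Science}, 30:137--173, 2020.

\bibitem[Evans(2010)]{Ev}
L.~C. Evans. Adjoint and compensated compactness methods for Hamilton--Jacobi PDE. \emph{Archive for Rational Mechanics and Analysis}, 197:1053--1088, 2010.

\bibitem[Gravin et~al.(2016)]{GPS}
N.~Gravin, Y.~Peres and B.~Sivan. Towards optimal algorithms for prediction with expert advice. In \emph{ACM-SIAM Symposium on Discrete Algorithms}, 2016.

\bibitem[Kobzar et~al.(2020)]{KKW}
V.~A. Kobzar, R.~V. Kohn and Z.~Wang. New potential-based bounds for prediction with expert advice. In \emph{Conference on Learning Theory}, PMLR 125, 2020.

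\bibitem[Krylov(1997)]{Kr97}
N.~V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations. \emph{Algebra i Analiz}, 9(3):245--256, 1997.

\bibitem[Krylov(2020)]{Kr20}
N.~V. Krylov. On Shige Peng's central limit theorem. \emph{Stochastic Processes and their Applications}, 130(3):1426--1434, 2020.

\bibitem[Song(2026)]{Song}
Y.~Song. A Berry--Esseen bound of order $(1+\log n)/\sqrt n$ for Peng's central limit theorem. arXiv:2610.15419, 2026.

\end{thebibliography}

\end{document}
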